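# The Computational Price of Pseudo-Rewards in Correlated Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports to a monitoring station through one of $K$ channels in each time slot, and a hidden state decides which channels work. Known policies for minimizing Age-of-Information (AoI) in this system access the correlation through a pairwise table of pseudo-rewards. We ask whether everything this table implies can be exploited in polynomial time.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot. Every polynomial-time policy with a near-minimax guarantee has AoI regret $\tilde\Omega(\sqrt{KT})$ on some instances where a computationally unrestricted policy, with the same table and such a guarantee, has regret $O(1)$. With a unique best channel and constant gaps, the separation is $\Omega(K\log T)$ against $O(K^\delta\log T)$ for any $\delta>0$. Both separations occur at horizons $T$ polynomial in $K$. For the tables we study, using the table efficiently is equivalent to approximating the fractional chromatic number of a conflict graph.

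## I. Introduction

In a millimeter-wave link, one physical circumstance can decide the fate of many channels. The position of an obstacle, for example, may favor some beams and rule out others. A scheduler that knows these dependencies can learn about a channel without using it. This matters when the objective is Age-of-Information (AoI), the time since the last delivered update, because trials of poor channels leave the receiver with stale data.

Juneja, Fatale and Moharir [1] study this problem by combining AoI bandits [2] with the correlated bandits of Gupta et al. [3]. They analyze Correlated UCB (CUCB) and Correlated Thompson Sampling (CTS). The input to both policies is a table of *pseudo-rewards*, which records what the outcome on one channel implies about another. Both have AoI regret $O(C\log T)+O(1)$, where $C$ counts the channels that observations of the best channel cannot rule out.

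These policies use the entries of the table one at a time. With binary outcomes, however, the entries are logical constraints, and together they can imply much more. Several channels may jointly rule out a channel that none of them rules out alone. We ask how much such deductions are worth and whether an efficient scheduler can make them.

### A. Our Contributions

*Lower bounds for efficient policies:* Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we find instances on which polynomial-time policies must explore as though they had no table (Theorems 1 and 2).

*A policy that uses the whole table:* We give a policy, Witness-UCB, whose AoI regret on these instances is $O(1)$ and $O(K^\delta\log T)$ respectively (Theorem 3 and Corollary 1). The table therefore contains the necessary information, and the loss is computational.

*An equivalence:* For any class of conflict graphs, an efficient policy can beat the table-free trade-off between regret exponents if and only if the fractional chromatic number has a fully polynomial randomized approximation scheme on that class (Theorem 4).

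### B. Related Work

AoI regret has also been studied with several sources [4] and with drifting channels [5]. Our closest predecessors are [1] and [3], whose lower bounds concern growth in $T$ on a fixed instance.

For general structured bandits, Graves and Lai [6] identify the optimal coefficient of $\log T$. Policies that approach it appear in [7]–[9], and bounded regret is studied in [10], [11]. These policies solve optimization problems over the model class. We show that a computational cost can be unavoidable for all policies. Witness-UCB borrows from UCB-S [10] the idea of maximizing over all models that fit the confidence intervals. Lattimore [12] showed that, without structure, guaranteeing regret $r$ against a favored arm forces regret $\Omega(KT/r)$ against another. This is the table-free trade-off mentioned above, and Lemma 4 uses the same kind of change of measure.

Computational barriers are known in other sequential learning problems. Brukhim et al. [13] prove hardness of best-arm identification with exponentially many arms. Kosoy and Pathak [14] derive hardness for robust bandits from hardness of planning. Boone and Maillard [15] show that the asymptotic regret lower bound for Markov decision processes is hard to evaluate. In our setting the arms are listed explicitly, planning is trivial, and UCB is efficient and nearly minimax optimal. We know of no published separation between the regret of efficient and unrestricted policies in such a setting.

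## II. Setting

### A. Correlated Bandit Model

There are $K\ge2$ channels, and the hidden states $X_1,X_2,\dots$ are i.i.d. with an unknown law. In slot $t$ the scheduler selects a channel $k_t$ and observes its success indicator $Y_{k_t}(X_t)\in\{0,1\}$. Write
$$\mu_k=\mathbb E\,Y_k(X_1),\qquad \mu^*=\max_k\mu_k,\qquad \mu_{\min}=\min_k\mu_k,\qquad \Delta_k=\mu^*-\mu_k,$$
and let $\Delta_{\min}$ be the smallest positive gap. We allow several optimal channels.

Since one channel is observed per slot, the law of the interaction depends only on the vector $\mu$. The possible vectors form a polytope $P$, the convex hull of the possible success patterns. We call its points *instances*.

**Definition 1 (Pseudo-rewards [1], [3]).** The *table* has entries
$$s_{\ell,k}(r)=\max\{Y_\ell(x):Y_k(x)=r\}.$$
Let $\phi_{\ell,k}=\mu_ks_{\ell,k}(1)+(1-\mu_k)s_{\ell,k}(0)$. Given an optimal channel $k^*$, a channel $\ell\ne k^*$ is *competitive* if $\phi_{\ell,k^*}\ge\mu^*$. The number of competitive channels is $C$.

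Every graph on the channels gives a table. Take $x\in\{0,1\}^K$ and
$$Y_k(x)=x_k\prod_{j\text{ adjacent to }k}(1-x_j).\tag{1}$$
The success patterns are exactly the stable (independent) sets of this *conflict graph*. For $\ell\ne k$ we have $s_{\ell,k}(0)=1$, and $s_{\ell,k}(1)=0$ precisely when $k$ and $\ell$ are adjacent. The patterns consistent with the table are again the stable sets. It thus makes no difference whether the scheduler is given the table or the formulas (1).

For a graph $H$ on $n$ vertices and $z\in\mathbb R_{\ge0}^n$, define
$$\chi(H,z)=\min\Big\{\sum_Iw_I:\ w\ge0,\ \sum_{I\ni j}w_I=z_j\ \text{for all }j\Big\},$$
where $I$ ranges over nonempty stable sets. This function is homogeneous and subadditive in $z$. It is also monotone, because subsets of stable sets are stable. The *fractional chromatic number* is $\chi_H=\chi(H,\mathbf 1)$. It is at most the chromatic number, and at least $n$ divided by the size of a largest stable set.

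**Definition 2 (Primary and backup channels).** The table $H*m$ has $K=n+m$ channels. The $n$ *primaries* conflict according to $H$. Each of the $m\ge1$ *backups* conflicts with every primary and with no other backup. Put
$$\theta_H=\frac1{1+\chi_H}.$$
An instance is *covered* if every primary has mean at least $\theta_H$. It is *balanced* if all primaries have the same mean.

By Lemma 1 below, no backup is better than a primary in a covered instance.

**Example 1.** Let $H$ be a 5-cycle, so that $\chi_H=5/2$ and $\theta_H=2/7$. Suppose every primary has mean $0.3$. One primary bounds the mean of a backup by $\phi=0.7$, so every backup is competitive. Two conflicting primaries give the bound $0.4$, which is still too weak. However, at most two of the five primaries work at once, so some primary works with probability at least $0.75$. Every backup therefore has mean at most $0.25$.

### B. The AoI Regret Metric

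The age satisfies $a(1)=1$ and $a(t+1)=1+a(t)(1-Y_{k_t}(X_t))$. Let $a^*(t)$ be the age when an optimal channel is always used, and let $n_k(T)$ count the uses of channel $k$ in slots $1,\dots,T$.

**Definition 3 (Regret).** The AoI regret and throughput regret of a policy $\rho$ are
$$R_\rho(T;\mu)=\sum_{t=1}^T\mathbb E_\mu[a(t)-a^*(t)],\qquad G_\rho(T;\mu)=\sum_k\Delta_k\,\mathbb E_\mu n_k(T).$$

Using the baseline $T/\mu^*$ of [1] instead changes $R_\rho$ by at most $(\mu^*)^{-2}$. Throughout, $\lambda_t=\lceil\log_2(Kt)\rceil$, and $d(x,y)$ is the Kullback–Leibler divergence between Bernoulli laws. A power of two may have a negative exponent.

## III. Main Results and Discussion

We state the lower bounds first, then the upper bounds, and then the equivalence.

### A. Lower Bounds for Efficient Policies

**Definition 4 (Classes of policies).** A randomized policy is *efficient* if, given the table and the set of primaries, it makes its first $T$ decisions in time polynomial in $K$ and $T$, on every feedback sequence.

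For $\alpha\in(0,1)$, a policy is *polynomially $\alpha$-consistent* on a family of tables if there is a constant $b\ge0$ such that
$$\mathbb E_\mu n_k(t)\le(K/\Delta_{\min})^b\,t^\alpha$$
for all $t$, all instances with a unique optimal channel, and all suboptimal $k$.

The second notion is the $\alpha$-consistency used in [1], with a polynomial bound on the instance-dependent constant.

Below, $D$ and $c>0$ are absolute constants fixed in Section IV-A. Let $\mathcal T_D$ be the family of tables $H*m$ in which $H$ has maximum degree at most $D$.

**Theorem 1 (Square-root lower bound).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho$ be efficient. Suppose that, for some integers $A\ge1$ and $\kappa\ge0$,*
$$R_\rho(T;\nu)\le A\lambda_T^\kappa\sqrt{KT}\tag{2}$$
*for all $T$, all tables in $\mathcal T_D$, and all instances $\nu$ with $\nu_{\min}\ge c$. Then for every integer $p\ge2$, infinitely many tables in $\mathcal T_D$ have a balanced covered instance $\mu$ with $\mu_{\min}\ge c$ such that, at $T=2K^p$,*
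$$R_\rho(T;\mu)\ge\frac{c\sqrt{KT}}{A\lambda_T^\kappa}.$$

The next result does not rely on ties or small gaps.

**Theorem 2 (Logarithmic lower bound).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho$ be efficient and polynomially $\alpha$-consistent on $\mathcal T_D$, and let $0<\delta<1-\alpha$. For every sufficiently large integer $p$, infinitely many tables in $\mathcal T_D$ with $n\le K^\delta$ have a covered instance $\mu$ with the following properties. The optimal channel is unique, $\mu_{\min}\ge c$, $\Delta_{\min}\ge c$, $C=K-1$, and at $T=2K^p$,*
$$R_\rho(T;\mu)\ge(1-\alpha-\delta)\sum_{k\ne k^*}\frac{\Delta_k}{\mu^*\,d(\mu_k,\mu^*)}\log T=\Omega(K\log T).$$

Up to $\delta$, this is the AoI bound that the Lai–Robbins argument [16] gives when there is no table at all.

### B. Upper Bounds Using the Whole Table

**Definition 5 (Witness).** Let $L\ge1$. A nonempty set $S$ of channels is an *$L$-witness* for $\mu\in P$ if
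$$\nu_k\le\max_{j\in S}\big(\mu_j+L|\nu_j-\mu_j|\big)\qquad\text{for all }\nu\in P\text{ and }k\notin S.$$

This extends competitiveness. An optimal channel $k^*$ and the competitive channels form a 1-witness, since every other channel satisfies $\nu_k\le\phi_{k,k^*}+|\nu_{k^*}-\mu^*|$.

Witness-UCB (WUCB) takes $P$, $S$ and $L$ as input. It runs UCB on $S$ with widened indices. It considers the other channels only when some instance that fits the observations on $S$ lets one of them exceed all these indices. The policy is specified in the Appendix.

**Theorem 3 (Regret of WUCB).** *Let $P$ be any polytope of instances, and put*
$$B_T=1+15\sqrt{(K+L^2|S|)(T+\lambda_T)\lambda_T}.$$
*For every $\mu\in P$ with $\mu_{\min}>0$ and every $T$, WUCB satisfies the following.*

*(i) Each suboptimal channel has $\mathbb E_\mu n_k(T)\le1+201L^2\lambda_T/\Delta_k^2$, and*
$$R(T;\mu)\le\frac{6B_T}{\mu^*\mu_{\min}^2}.$$

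*(ii) If $S$ is an $L$-witness for $\mu$, then the expected total number of uses of channels outside $S$ is at most one, and*
$$R(T;\mu)\le\frac1{\mu^*\mu_{\min}^2}\Big(6+1005L^2\lambda_T\sum_{j\in S:\,\Delta_j>0}\frac1{\Delta_j}\Big).$$

**Corollary 1 (Separation).** *On $\mathcal T_D$, run WUCB with $S$ the primaries and $L=D+1$. It meets all requirements on $\rho$ in Theorems 1 and 2 except efficiency. Its AoI regret is at most $6/c^3$ at every horizon on the instances of Theorem 1. It is $O(K^\delta\log T)$ for all $T\ge K$ on the instances of Theorem 2.*

A *fully polynomial randomized approximation scheme* (FPRAS) for $\chi_H$ returns it within a factor $1\pm\xi$, with probability at least $3/4$, in time polynomial in $n$ and $1/\xi$. The next theorem needs no complexity assumption.

**Theorem 4 (Equivalence).** *For any class $\mathcal H$ of graphs, the following are equivalent.*

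*(a) There is an FPRAS for $\chi_H$ on $\mathcal H$.*

*(b) On the tables $H*m$ with $H\in\mathcal H$, some efficient policy satisfies the bounds of Theorem 3(i), and also those of Theorem 3(ii) at every covered instance, with $S$ the primaries and $L=n$.*

*(c) There are an efficient policy $\rho$ and constants $b,\alpha,\beta\ge0$ with $\alpha+\beta<1$ such that, on the tables $H*1$ with $H\in\mathcal H$ and whenever $\mu_{\min}>0$,*
$$R_\rho(T;\mu)\le\Big(\frac K{\mu_{\min}}\Big)^b\times\begin{cases}T^\alpha&\text{at every instance,}\\ T^\beta&\text{at every balanced covered instance.}\end{cases}$$

### C. Discussion of Implications

The separation in Theorem 1 is as large as (2) permits, up to logarithmic factors. Theorem 4 shows that there is no intermediate case at the level of exponents. If an efficient policy improves at all on the table-free trade-off $\alpha+\beta\ge1$, then another efficient policy has bounded regret on balanced covered instances while keeping a $\sqrt T$ guarantee, up to logarithmic factors and a polynomial in $K$.

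WUCB only needs to maximize linear functions over the intersection of $P$ with a box. By the equivalence of optimization and separation [17], it is efficient whenever linear optimization over $P$ is. This includes all perfect conflict graphs [17] and all systems whose states are listed explicitly.

By Carathéodory's theorem, each hard instance can be realized on $O(K^2)$ listed states: take $K+1$ stable sets that support it, and add all stable sets of size at most two so that the table is unchanged. A witness remains a witness in a smaller polytope. A scheduler given this list therefore attains the bounds of Corollary 1 efficiently. Replacing the list by its table, which is all that CUCB and CTS read, keeps these bounds attainable but not in polynomial time.

The lower bounds concern polynomial horizons. Once $T\ge2^n$, an efficient policy has time to compute $\chi_H$ exactly, and we claim no gap as $T\to\infty$ with the table fixed. The bounded regret in Corollary 1 uses several optimal channels, so it is compatible with the logarithmic lower bound of [1], which presumes a single one.

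## IV. Proofs

### A. Proof of Theorems 1 and 2

The idea is that a policy with a worst-case guarantee can leave the backups unexplored only if $\chi_H$ is large. Simulating the policy therefore reveals information about $\chi_H$. In this subsection $S$ is the set of primaries.

**Lemma 1 (Instances of $H*m$).** *A vector $\nu\ge0$ is an instance of $H*m$ if and only if*
$$\chi(H,\nu_S)+\max_{k\notin S}\nu_k\le1.$$
*At a covered instance, $S$ is an $L$-witness for every $L\ge\chi_H$.*

*Proof.* Consider a distribution on stable sets with marginals $\nu$. The sets containing a primary are stable sets of $H$, and their total mass is at least $\chi(H,\nu_S)$. The sets containing backup $k$ have mass $\nu_k$ and contain no primary. This proves necessity.

Conversely, use the weights that attain $\chi(H,\nu_S)$. Realize the backup means by nested sets of backups, of total mass $\max_{k\notin S}\nu_k$. Put the remaining mass on the empty set.

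Now let $\mu$ be covered, let $\nu$ be an instance, and let $j$ minimize $\nu_j$ over $S$. Since $1-\chi_H\mu_j\le\mu_j$, every backup $k$ satisfies
$$\nu_k\le1-\chi_H\nu_j\le\mu_j+\chi_H|\nu_j-\mu_j|.\qquad\blacksquare$$

**Lemma 2 (AoI and throughput).** *Let $\mu^*>0$ and $g_t=\mathbb E[a(t)\Delta_{k_t}]$. Every policy satisfies*
$$R(T)\le\frac1{\mu^*}\sum_{t\le T}g_t,\qquad R(2\tau)\ge\frac{1-(1-\mu^*)^\tau}{\mu^*}\,G(\tau)\ge G(\tau).$$

*Proof.* Put $h_t=\mathbb E[a(t)-a^*(t)]$. The age recursion gives $h_1=0$ and $h_{t+1}=(1-\mu^*)h_t+g_t$. Hence
$$R(T)=\sum_{t<T}g_t\,\frac{1-(1-\mu^*)^{T-t}}{\mu^*}.$$
This gives the upper bound. For the lower bound, keep the terms with $t\le\tau$ and use $a(t)\ge1$. ∎

**Lemma 3 (Change of measure).** *If $\mu$ and $\nu$ differ only in channel $k$, then every policy satisfies*
$$d(\mu_k,\nu_k)\,\mathbb E_\mu n_k(\tau)\ge\log\frac{\tau}{4\big(\mathbb E_\mu n_k(\tau)+\mathbb E_\nu[\tau-n_k(\tau)]\big)}.$$

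*Proof.* By the divergence decomposition [18, Lemma 15.1], the left side is the divergence $\mathrm{KL}$ between the two laws of the history. The Bretagnolle–Huber inequality [18, Theorem 14.2] gives $\mathbb P_\mu(E)+\mathbb P_\nu(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Take $E=\{n_k(\tau)>\tau/2\}$ and apply Markov's inequality to both terms. ∎

**Lemma 4 (A threshold at $\theta_H$).** *For $0<2\varepsilon\le\theta\le1$, let $\mu^{\theta,\varepsilon}$ give mean $\theta$ to the primaries of $H*m$ and mean $\theta-\varepsilon$ to the backups.*

*(i) If $\theta_H\le\theta\le(1+\varepsilon)\theta_H$, then $\mu^{\theta,\varepsilon}$ is a balanced covered instance.*

*(ii) Suppose that $\theta\le(1-\varepsilon)\theta_H$, and that $G_\rho(\tau;\nu)\le\varepsilon\tau/32$ at every instance with $\nu_{\min}\ge\theta/2$. Then*
$$G_\rho(\tau;\mu^{\theta,\varepsilon})\ge\frac{m\theta}{16\varepsilon}.$$

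*Proof.* By Lemma 1, $\mu=\mu^{\theta,\varepsilon}$ is an instance exactly when $\theta/\theta_H-\varepsilon\le1$. This gives (i).

For (ii), raise one backup $k$ to mean $\theta+\varepsilon$ and call the result $\nu$. Since $\theta/\theta_H+\varepsilon\le1$, both $\mu$ and $\nu$ are instances. Under $\mu$, channel $k$ has gap $\varepsilon$. Under $\nu$, every other channel has gap at least $\varepsilon$. So each expectation on the right side of Lemma 3 is at most $\tau/32$, and that side is at least $\log4>1$.

Since $\theta\le\theta_H\le1/2$, we have $\theta+\varepsilon\le3/4$, and
$$d(\theta-\varepsilon,\theta+\varepsilon)\le\frac{4\varepsilon^2}{(\theta+\varepsilon)(1-\theta-\varepsilon)}\le\frac{16\varepsilon^2}\theta.$$
Thus $\mathbb E_\mu n_k(\tau)\ge\theta/(16\varepsilon^2)$. Multiply by $\varepsilon$ and sum over the backups. ∎

**Lemma 5 (Simulation).** *Let $\rho$ be efficient. Give it the table $H*m$ and Bernoulli feedback with dyadic means $\mu\in[0,1]^K$, which need not be an instance. Then $G_\rho(\tau;\mu)$ can be estimated within $\pm1$, with failure probability $\zeta$, in time polynomial in $K$, $\tau$, $\log(1/\zeta)$ and the bit length of $\mu$.*

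*Proof.* One run produces $\sum_k\Delta_kn_k(\tau)\in[0,\tau]$. Average $\lceil\tau^2\log(2/\zeta)\rceil$ independent runs and apply Hoeffding's inequality. ∎

**Lemma 6 (Khot [19]; see [20] for this form).** *For every sufficiently large integer $q$ there is a $D$ such that the following is NP-hard. Given an $n$-vertex graph of maximum degree at most $D$, distinguish the case that it is $q$-colorable from the case that it has no stable set of at least $n/q^{(\log q)/25}$ vertices.*

We call these *yes-graphs* and *no-graphs* respectively. Fix such a $q$ with $q^{(\log q)/25}\ge8(q+1)$, and the corresponding $D$. Put $\theta_+=1/(8(q+1))$. Fix a power of two $\theta_-\le\min\{\theta_+,1/(D+2)\}$, and let $c=2^{-13}\theta_-$. Since $\chi_H\le D+1$,
$$\theta_H\ge8\theta_+\ \text{ for yes-graphs},\qquad \theta_-\le\theta_H\le\theta_+\ \text{ for no-graphs}.\tag{3}$$
For a power of two $\varepsilon\le1$, let $\Theta_\varepsilon$ be the set of multiples of $\varepsilon\theta_-$ in $[\theta_-,2\theta_+]$. By (3),
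$$\Theta_\varepsilon\cap[\theta_H,(1+\varepsilon)\theta_H]\ne\emptyset\quad\text{for every no-graph}.\tag{4}$$

*Proof of Theorem 1.* Given $H$, set $m=n$, $\tau=K^p$, $T=2\tau$ and $B=A\lambda_T^\kappa\sqrt{KT}$. Let $\varepsilon$ be the least power of two that is at least $32B/\tau$, and put $W=m\theta_-/(16\varepsilon)$. Since $p\ge2$, we have $\varepsilon\to0$ as $n\to\infty$. Take $n$ large enough that $2\varepsilon\le\theta_-$ and $W\ge8$.

By (2) and Lemma 2, $G_\rho(\tau;\nu)\le B\le\varepsilon\tau/32$ at every instance with $\nu_{\min}\ge c$. For a yes-graph, (3) and Lemma 4(ii) therefore give
$$G_\rho(\tau;\mu^{\theta,\varepsilon})\ge W\qquad\text{for all }\theta\in\Theta_\varepsilon.$$

For each no-graph, choose $\theta$ as in (4). By Lemma 4(i), $\mu^{\theta,\varepsilon}$ is a balanced covered instance, and its smallest mean is at least $\theta_-/2\ge c$.

Suppose that $G_\rho(\tau;\mu^{\theta,\varepsilon})\le W/2$ at the chosen point for all but finitely many no-graphs. Use Lemma 5 at each of the polynomially many points of $\Theta_\varepsilon$, and answer "no" exactly when some estimate is at most $3W/4$. With small graphs handled by exhaustive search, this solves the problem of Lemma 6 in randomized polynomial time, a contradiction.

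So the chosen instance has $G_\rho(\tau)>W/2$ for infinitely many no-graphs. For these, Lemma 2 and $\varepsilon<128B/T$ give
$$R_\rho(T)>\frac W2=\frac{K\theta_-}{64\varepsilon}>\frac{\theta_-KT}{2^{13}B}=\frac{c\sqrt{KT}}{A\lambda_T^\kappa}.\qquad\blacksquare$$

*Proof of Theorem 2.* Put $m=n^{\lceil1/\delta\rceil+1}$, so that $n\le K^\delta$ and $n=o(m)$. Let $\sigma=\theta_-/4$. For $\theta$ in the fixed finite set $\Theta_\sigma$, let $\mu^\theta$ give mean $\theta+\sigma$ to one primary, $\theta$ to the other primaries, and $\sigma$ to the backups.

The optimal channel is unique, and all means and positive gaps are at least $\sigma\ge c$. Also $\mu^*<1/2$, so $\phi_{k,k^*}\ge1-\mu^*>\mu^*$ for every $k\ne k^*$. Hence $C=K-1$. By subadditivity, $\chi(H,\mu^\theta_S)\le\chi_H\theta+\sigma$.

Choose $\eta\in(0,\sigma]$ such that
$$d(\sigma,\theta+\sigma)\ge(1-\delta/8)\,d(\sigma,\theta+\sigma+\eta)\qquad\text{for all }\theta\in\Theta_\sigma.$$
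With $b$ from Definition 4, let $p\ge8(b+2)/\delta$ and $\tau=K^p$. Write $\Lambda_\theta=m\theta/d(\sigma,\theta+\sigma)$.

First let $H$ be a yes-graph and $\theta\in\Theta_\sigma$. Obtain $\nu$ from $\mu^\theta$ by raising backup $k$ to $\theta+\sigma+\eta$. Both vectors are instances, because
$$(\chi_H+1)\theta+2\sigma+\eta\le\tfrac14+3\sigma\le1.$$
Both have a unique optimal channel and smallest gap at least $\eta$. By consistency, the two expectations on the right side of Lemma 3 sum to at most $K(K/\eta)^b\tau^\alpha$. For large $K$ we have $4K^{b+1}\eta^{-b}\le K^{b+2}\le\tau^{\delta/8}$, so
$$\mathbb E_{\mu^\theta}n_k(\tau)\ge\frac{(1-\alpha-\delta/8)\log\tau}{d(\sigma,\theta+\sigma+\eta)}.$$
Every backup has gap $\theta$. Summing over the backups gives
$$G_\rho(\tau;\mu^\theta)\ge(1-\alpha-\delta/4)\Lambda_\theta\log\tau\qquad\text{for all }\theta\in\Theta_\sigma.\tag{5}$$

Next let $H$ be a no-graph, and choose $\theta$ by (4) with $\varepsilon=\sigma$. Then $\mu^\theta$ is a covered instance, because
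$$\chi_H\theta+2\sigma\le(1+\sigma)(1-\theta_H)+2\sigma\le1-\theta_H+3\sigma\le1.$$
We claim that, for infinitely many no-graphs, this instance satisfies
$$G_\rho(\tau;\mu^\theta)>(1-\alpha-\delta/2)\Lambda_\theta\log\tau.\tag{6}$$
The right sides of (5) and (6) differ by $\Omega(m\log\tau)$. If the claim failed, then estimating $G_\rho$ at every point of $\Theta_\sigma$ by Lemma 5, and comparing with intermediate thresholds, would again solve the problem of Lemma 6.

Finally, as $n\to\infty$,
$$\sum_{k\ne k^*}\frac{\Delta_k}{d(\mu_k,\mu^*)}=\Lambda_\theta+O(n)=(1+o(1))\Lambda_\theta.$$
Moreover $\log(2\tau)=(1+o(1))\log\tau$ and $(1-\mu^*)^\tau\to0$. The theorem follows from (6) and Lemma 2. ∎

### B. Proof of Theorem 3 and Corollary 1

WUCB divides time into blocks. The block that starts at slot $t$ has length $\lambda_t$ and uses a single channel. Let $\mathcal B_T$ be the deterministic set of starting slots up to $T$, and put
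$$G^+(T)=\sum_{t\in\mathcal B_T}\lambda_t\,\mathbb E\Delta_{k_t}.$$

**Lemma 7 (Block policies).** *Every policy of this form satisfies*
$$R(T)\le\frac{5G^+(T)+1}{\mu^*\mu_{\min}^2}.$$

*Proof.* Condition on the history before slot $t\in\mathcal B_T$ and on $k_t$. For $0\le i<\lambda_t$, the conditional mean of $a(t+i)$ is at most $a(t)(1-\mu_{\min})^i+1/\mu_{\min}$. Therefore
$$\sum_{i<\lambda_t}g_{t+i}\le\frac{\mathbb E[\Delta_{k_t}(a(t)+\lambda_t)]}{\mu_{\min}}.$$
The event $a(t)>4\lambda_t/\mu_{\min}$ requires failures in the last $\lfloor4\lambda_t/\mu_{\min}\rfloor\ge3\lambda_t/\mu_{\min}$ slots. Its probability is thus at most $e^{-3\lambda_t}\le(Kt)^{-3}$. Since $a(t)\le t$,
$$\mathbb E[\Delta_{k_t}(a(t)+\lambda_t)]\le\frac{5\lambda_t\,\mathbb E\Delta_{k_t}}{\mu_{\min}}+t(Kt)^{-3}.$$
Sum over the blocks, use $\sum_tt(Kt)^{-3}<1$, and apply Lemma 2. ∎

*Proof of Theorem 3.* We use the notation of the Appendix. Call the block starting at $t$ *good* if $|\hat\mu_k-\mu_k|\le r_k$ for every channel already used. By Hoeffding's inequality and a union bound over channels and sample counts, it is bad with probability at most
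$$2Kt\,e^{-4\lambda_t}\le2(Kt)^{-4}\le(Kt)^{-3}.$$
For later use we allow twice this probability. Since $\lambda_t\le Kt$, the expected total length of bad blocks is at most
$$2\sum_{t\ge1}(Kt)^{-2}<1.\tag{7}$$

In a good block, the quantity $V$ of Step 3 has two properties.

- **(V1)** $V\ge\mu_k$ for every $k\notin S$.
- **(V2)** If $S$ is an $L$-witness for $\mu$, then $V\le\max_{j\in S}U_j$.

Property (V1) holds because $\mu$ is feasible in Step 3. For (V2), every feasible $\nu$ has $|\nu_j-\mu_j|\le2r_j$ on $S$, so
$$V\le\max_{j\in S}(\mu_j+2Lr_j)\le\max_{j\in S}\big(\hat\mu_j+(2L+1)r_j\big)\le\max_{j\in S}U_j.$$
The rest of the proof uses nothing else about $V$.

Suppose channel $k$ is selected in a good block and $N_k\ge1$. Then $U_k\ge\mu^*$. Indeed, either an optimal channel is among the candidates in Step 4, or $\mu^*\le V\le\max_{j\in S}U_j=U_k$ by (V1).

Put $L_k=L$ for $k\in S$ and $L_k=1$ otherwise. It follows that $\Delta_k\le5L_kr_k$. Since $r_k^2\le8\lambda_t/N_k$, a suboptimal $k$ satisfies $N_k\le200L_k^2\lambda_t/\Delta_k^2$, which also holds when $N_k=0$.

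Let $Z_k$ be the total length of good blocks on channel $k$ that start by slot $T$. Applying the last bound to the last such block gives
$$Z_k\le201L_k^2\lambda_T/\Delta_k^2.\tag{8}$$
Together with (7), this proves the bound on $\mathbb En_k(T)$.

By (8), the Cauchy–Schwarz inequality and $\sum_kZ_k\le T+\lambda_T$,
$$\sum_k\Delta_kZ_k\le\sum_k\sqrt{201L_k^2\lambda_TZ_k}\le B_T-1.$$
Hence $G^+(T)\le B_T$, and Lemma 7 completes (i).

If $S$ is an $L$-witness, then by (V2) every good block uses a channel of $S$. So (7) bounds the expected use of all other channels, and (8) gives
$$G^+(T)\le1+201L^2\lambda_T\sum_{j\in S:\,\Delta_j>0}\frac1{\Delta_j}.$$
Lemma 7 completes (ii). ∎

*Proof of Corollary 1.* Since $T+\lambda_T\le2T\lambda_T$, Theorem 3(i) gives (2) with $\kappa=1$ and an absolute constant $A$. The proof of the bound on $\mathbb En_k(T)$ did not use $\mu_{\min}>0$, so WUCB is polynomially $\alpha$-consistent for every $\alpha$.

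By Lemma 1 and $\chi_H\le D+1$, Theorem 3(ii) applies at every covered instance. Its sum is empty on the instances of Theorem 1, where all primaries are optimal. It is at most $K^\delta/c$ on the instances of Theorem 2. ∎

### C. Proof of Theorem 4

*(a) implies (b).* Run WUCB with $S$ the primaries and $L=n$, changing only Step 3. At a block starting at $t$, compute $\hat\chi$ such that
$$\chi_H-1/t\le\hat\chi\le\chi_H\tag{9}$$
with probability at least $1-(Kt)^{-3}$. To do so, run the FPRAS with $\xi=1/(2nt)$, take the median of $O(\log(Kt))$ runs, and subtract $1/(2t)$. Then set
$$z=\min_{j\in S}\max\{\hat\mu_j-r_j,0\},\qquad V=1-\hat\chi z.$$
This policy is efficient. Count a block as bad also when (9) fails. The bound (7) still holds, so it remains to check (V1) and (V2) in good blocks.

We have $0\le z\le\min_{j\in S}\mu_j$, so Lemma 1 gives (V1). Suppose $\mu$ is covered, and let $j$ attain the minimum defining $z$. Then $z\ge\mu_j-2r_j$ and $r_j\ge1/t$. As $\chi_H\le L$,
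$$V\le1-\chi_H\mu_j+(2L+1)r_j\le\mu_j+(2L+1)r_j\le\hat\mu_j+(2L+2)r_j\le U_j.$$
This is the conclusion of (V2), and the proof of Theorem 3 applies.

*(b) implies (c).* Take $\alpha=2/3$, $\beta=0$ and $b$ sufficiently large.

*(c) implies (a).* By increasing them if necessary, assume that $\alpha$ and $\beta$ are rational, still with $\alpha+\beta<1$, and that $b$ is an integer. Given $H\in\mathcal H$ and $\xi\in(0,1)$, use the table $H*1$, so that $K=n+1$.

Let $u$ be the power of two in $(1/(2K),1/K]$. Then $u\le\theta_H$. Put $M=(4K^2)^b$, which bounds $(K/\nu_{\min})^b$ whenever $\nu_{\min}\ge u/2$. For $T=2\tau$, let $\varepsilon$ be the least power of two that is at least $64MT^{\alpha-1}$, and put
$$W=\frac u{16\varepsilon}\ge\frac{T^{1-\alpha}}{2^{12}KM}.$$
Since $\beta<1-\alpha$, we can choose $\tau$ polynomial in $K$ and $1/\xi$ such that
$$\varepsilon\le\min\{\xi/4,u/2\},\qquad W\ge8,\qquad MT^\beta\le W/2.$$

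By Lemma 2, $G_\rho(\tau;\nu)\le MT^\alpha\le\varepsilon\tau/32$ at all instances with $\nu_{\min}\ge u/2$. Lemmas 2 and 4 now give
$$G_\rho(\tau;\mu^{\theta,\varepsilon})\ \begin{cases}\ge W&\text{if }u\le\theta\le(1-\varepsilon)\theta_H,\\ \le W/2&\text{if }\theta_H\le\theta\le(1+\varepsilon)\theta_H.\end{cases}$$
The second interval contains a multiple of $\varepsilon u$.

Apply Lemma 5 at all multiples of $\varepsilon u$ in $[u,1]$, of which there are polynomially many. Let $\hat\theta$ be the smallest one whose estimate is at most $3W/4$. With probability at least $3/4$ all estimates are accurate, and then
$$(1-\varepsilon)\theta_H<\hat\theta\le(1+\varepsilon)\theta_H.$$
In that case the output $1/\hat\theta-1$ differs from $\chi_H$ by at most $2\varepsilon(1+\chi_H)\le\xi\chi_H$. ∎

## V. Conclusions and Future Work

For binary channels, a pairwise table of pseudo-rewards can imply that most channels never need to be explored, even when all of them are competitive. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient scheduler can always make this deduction, and the resulting loss can be of the order of the worst-case regret, up to logarithmic factors. For systems with primary and backup channels, the obstacle is exactly the approximation of the fractional chromatic number.

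Our hard tables come from a worst-case reduction. It remains open whether the gap persists for random tables or for tables arising from beam geometry. In addition, WUCB takes its candidate witness set as an input. Finding the least regret needed to learn such a set on a general table is another open problem.

## Appendix

**Algorithm 1: Witness-UCB (WUCB)**

**Input:** the polytope $P$, a nonempty set $S$ of channels, and $L\ge1$.

Start with $t=1$ and repeat the following steps.

1. Let $N_k=n_k(t-1)$, and let $\hat\mu_k$ be the empirical mean of channel $k$. If $N_j=0$ for some $j\in S$, select such a $j$ and go to Step 5.
2. If $N_k=0$, set $U_k=\infty$. Otherwise let $r_k$ be the least power of two that is at least $\sqrt{2\lambda_t/N_k}$, and set
$$U_k=\begin{cases}\hat\mu_k+4Lr_k&k\in S,\\ \hat\mu_k+r_k&k\notin S.\end{cases}$$
3. With $\max\emptyset=0$, compute
$$V=\max\{\nu_k:\ k\notin S,\ \nu\in P,\ |\nu_j-\hat\mu_j|\le r_j\text{ for all }j\in S\}.$$
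4. If $V\le\max_{j\in S}U_j$, select a channel maximizing $U_k$ over $S$. Otherwise select one maximizing $U_k$ over all channels.
5. Use the selected channel for $\lambda_t$ slots, and replace $t$ by $t+\lambda_t$.
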